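# Learning Disjunctions: A Short Proof of the Trade-off between Mistakes and "I Don't Know"s

Claude

*Autonomous unpublished manuscript*

## Abstract

Demaine and Zadimoghaddam (SODA 2013) gave two efficient online algorithms for learning a disjunction of $n$ variables when the learner may answer "I don't know". The first makes at most $\varepsilon n$ mistakes and abstains $(1/\varepsilon)^{2^{O(1/\varepsilon)}}n$ times. The second samples from convex polytopes, makes $O(n\log\log n/\log n)$ mistakes, and abstains $O(n^2\log\log n)$ times. We prove both results with one deterministic algorithm, which keeps one family of sets and has one deletion rule. Its analysis is a short potential argument that uses no outside results. The bounds also improve: for every integer $k\ge2$, the algorithm makes at most $2n/k$ mistakes, abstains at most $k^{O(k)}n$ times, and takes $O(n)+k^{O(k)}$ time per answer. We also give a short proof of their lower bound.

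## 1 Introduction

**Mistakes and abstentions.** In Littlestone's mistake bound model [Lit88], a learner predicts the values of a hidden function on inputs chosen by an adversary, and sees each true value after predicting it. Learning a disjunction of $n$ variables takes $n$ mistakes in the worst case. The KWIK model of Li, Littman, and Walsh [LLW08] forbids mistakes and counts "I don't know" ($\perp$) answers instead. Sayedi, Zadimoghaddam, and Blum [SZB10] combined the two models. They showed that $O(n^2)$ $\perp$ answers bring the number of mistakes for disjunctions down to $n/\lg n$, given exponential time.

**Efficient trade-offs.** Demaine and Zadimoghaddam [DZ13] came close to this bound in polynomial time, and proved that $\Omega(n/\log n)$ mistakes are unavoidable with polynomially many $\perp$ answers. Table 1 lists their two algorithmic results. The first uses a hierarchy of set families, one for each set size. It needs three removal rules, a greedy selection of disjoint sets, and an induction over the hierarchy. The second rests on the polytope sampling algorithm of Lovász and Vempala [LV06]. We know of no later simplification of either proof.

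| Algorithm | Mistakes | "I don't know"s | Time per query |
|---|---|---|---|
| [SZB10] | $n/\lg n$ | $O(n^2)$ | exponential |
| [DZ13, Theorem 3.1] | $\varepsilon n$ | $O((1/\varepsilon)^{4^{1+1/\varepsilon}}n)$ | $O((1/\varepsilon)^{4^{1+1/\varepsilon}}n)$ |
| [DZ13, Theorem 4.1] | $O(n\frac{\log\log n}{\log n})$ | $O(n^2\log\log n)$ | $\tilde O(n^3)$ |
| Corollary 3.1(a) | $\varepsilon n$ | $(2/\varepsilon)^{O(1/\varepsilon)}n$ | $O(n)+(2/\varepsilon)^{O(1/\varepsilon)}$ |
| Corollary 3.1(b) | $O(n\frac{\log\log n}{\log n})$ | $O(n^{1+\delta})$ | $O(n)$ |

*Table 1: Earlier bounds and those proved here, for $0<\varepsilon\le1$ and constant $\delta>0$.*

**Our results.** Section 3 obtains both theorems of [DZ13] from one algorithm, by two choices of its parameter. All of its bounds are deterministic and hold in the worst case. Section 4 derives the lower bound from an explicit sequence of queries.

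**Techniques.** Our prediction rule comes from [DZ13]. Store small sets whose label is known to be True, and call a set $T$ *critical* if many stored sets contain it. Answer True on any query that is large or contains a critical set $T$. A mistake of the second kind reveals that $S\setminus T$ has label True for every stored $S\supseteq T$.

The difficulty is to show that this cannot happen often, and here we depart from [DZ13]. We give each set a *cost*, and delete a stored set whenever its cost exceeds a fixed limit. Every inserted set turns out to cost at least $1/2$ less than the limit. A potential function then bounds the total number of insertions, for all set sizes at once. The potential is Rosenthal's potential for congestion games [Ros73]. Using it with a gap between insertion and deletion costs follows the analysis of the edge degree constrained subgraphs of Bernstein and Stein [BS16]; see also [AB19, Appendix A.1]. Our contribution is the cost function and the weighted insertion rule that make this argument apply.

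## 2 Model

Let $X$ be a set of $n$ Boolean variables. The target is the disjunction of an unknown set $R\subseteq X$ of *relevant* variables. As in [DZ13], all bounds are stated for such monotone disjunctions. Negated literals can be treated as extra variables, which at most doubles $n$.

We identify a query with the set $Q\subseteq X$ of variables that it sets to True. Call a set *positive* if it meets $R$, so the label of $Q$ is True exactly when $Q$ is positive. In each round the learner receives a query, answers True, False, or $\perp$, and then sees the label. A *mistake* is a wrong answer other than $\perp$. The adversary may choose queries and labels adaptively, provided that some $R$ is consistent with all of them. Running times are for a word RAM.

## 3 Algorithm based on Costs

**Theorem 3.1.** *For every integer $k\ge2$, Algorithm 1 below makes at most $2n/k$ mistakes and gives at most $k^{O(k)}n$ $\perp$ answers. It is deterministic and takes $O(n)+k^{O(k)}$ time per query.*

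**Corollary 3.1.** *Algorithm 1 achieves each of the following.*

*(a) For $0<\varepsilon\le1$: at most $\varepsilon n$ mistakes, $(2/\varepsilon)^{O(1/\varepsilon)}n$ $\perp$ answers, and $O(n)+(2/\varepsilon)^{O(1/\varepsilon)}$ time per query. In particular, the last two bounds are $O((1/\varepsilon)^{4^{1+1/\varepsilon}}n)$.*

*(b) For constant $0<\delta\le1$: $O(n\log\log n/\log n)$ mistakes, $O(n^{1+\delta})$ $\perp$ answers, and $O(n)$ time per query.*

*Proof:* For (a), take $k=\lceil2/\varepsilon\rceil$. For (b), take $k=\max\{2,\lfloor\gamma\lg n/\lg\lg n\rfloor\}$, where the constant $\gamma>0$ is small enough that the factors $k^{O(k)}$ are $O(n^\delta)$. $\square$

### 3.1 Overview

**Maintained information.** The algorithm keeps a set $P$ of variables that may still be relevant, initially $X$. It also keeps a multiset $F$ of sets of size at most $k$, initially empty. Members of $F$ are always counted with multiplicity.

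Put $r=8k(k+2)$. For $1\le|T|\le k$, let $d(T)$ be the number of members of $F$ that contain $T$. Define the *load* of $T$, and the *cost* of a set $S$ of size at most $k$, by

$$
\ell(T)=\frac{d(T)}{r^{2(k-|T|)}},
\qquad
c(S)=|S|+2^{-k}\sum_{\emptyset\ne T\subseteq S}\ell(T)^k .
$$

A nonempty set $T$ is *critical* if $\ell(T)\ge1$.

The term $|S|$ rewards shrinking a set. The exponent $k$ makes the sum behave like a maximum: loads of at most 1 contribute at most 1 in total, while a single load above 4 contributes more than $2^k$.

> **Algorithm 1: one round, on query $Q$**
>
> Replace $Q$ by $Q\cap P$, and apply the first case that fits.
>
> 1. If $Q=\emptyset$, answer False.
> 2. If $|Q|>k$, answer True.
> 3. If $Q$ has a critical subset, choose one, $T$, and answer True. If this is a mistake, then for each member $S\supseteq T$ of $F$, insert $r^{2|T|-1}$ copies of $S\setminus T$ into $F$.
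> 4. Otherwise answer $\perp$. If the label is True, insert one copy of $Q$ into $F$.
>
> If the label is False, remove the variables of $Q$ from $P$.
>
> While some member of $F$ has cost greater than $k+2$, delete one copy of it.

**Invariants.** Only variables of False queries leave $P$. Thus $R\subseteq P$, and replacing $Q$ by $Q\cap P$ preserves its label.

Every member of $F$ is positive, and hence nonempty. This is clear for Case 4. A mistake in Case 3 shows that $T\cap R=\emptyset$, so $S\setminus T$ is positive whenever $S$ is.

Between rounds, every member costs at most $k+2$. So if $x\in S\in F$, then $2^{-k}\ell(\{x\})^k\le k+1\le2^k$, which gives $\ell(\{x\})\le4$. Therefore, between rounds,

$$
d(\{x\})\le4r^{2k-2}\ \text{ for all }x\in X,
\qquad\text{and so}\qquad
|F|\le4r^{2k-2}n. \tag{1}
$$

### 3.2 Implementation Details

Store $P$ as a bit array. For each variable, keep a doubly linked list of the members of $F$ that contain it, with pointers between the entries for the same member.

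**Lemma 3.1.** *A round takes $O(n)+k^{O(k)}$ time.*

*Proof:* Reading $Q$ and updating $P$ take $O(n)$ time. By (1), each list starts the round with $k^{O(k)}$ entries, and the round makes $k^{O(k)}$ insertions. We can find $d(T)$ by scanning the list of one variable of $T$. Hence searching for a critical subset, making the insertions, and computing any one cost each take $k^{O(k)}$ time. The arithmetic is exact, on rationals of $O(k^2\log k)$ bits.

A member can cost more than $k+2$ only if it meets a set inserted in this round, and the lists give us these $k^{O(k)}$ members. Deletions never raise a cost. It therefore suffices to visit each of these members once, and delete it if its current cost is too high. $\square$

### 3.3 Analysis

We first show that a set always enters $F$ with room to spare.

**Lemma 3.2.** *Just after its insertion, a set costs at most $k+\frac32$.*

*Proof:* In Case 4, each nonempty $T\subseteq Q$ has $d(T)<r^{2(k-|T|)}$ before the insertion. Both sides are integers, so $\ell(T)\le1$ afterwards. Thus $c(Q)\le k+1$.

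In Case 3, let $\ell,c$ denote loads and costs at the start of the round, and let $\ell',c'$ denote them after all of its insertions. Insertions never lower a cost, so it suffices to bound $c'(S\setminus T)$ for each member $S\supseteq T$.

Let $U$ be a nonempty subset of $S\setminus T$. Exactly $r^{2|T|-1}d(U\cup T)$ of the inserted copies contain $U$. Dividing by $r^{2(k-|U|)}$ gives

$$
\ell'(U)=\ell(U)+\frac{\ell(U\cup T)}{r}\le\Bigl(1+\frac1r\Bigr)\max\{\ell(U),\ell(U\cup T)\},
$$

and hence

$$
\ell'(U)^k\le\Bigl(1+\frac1r\Bigr)^k\bigl(\ell(U)^k+\ell(U\cup T)^k\bigr).
$$

As $U$ varies, the sets $U$ and $U\cup T$ are all distinct nonempty subsets of $S$. Sum over $U$, and use $|S\setminus T|\le|S|-1$, $\,c(S)\le k+2$, and $(1+1/r)^k\le e^{k/r}\le1+2k/r$. We get

$$
c'(S\setminus T)\le\Bigl(1+\frac1r\Bigr)^kc(S)-1\le\Bigl(1+\frac{2k}{r}\Bigr)(k+2)-1=k+\frac54 .
\qquad\square
$$

Sets leave $F$ at a higher cost than they enter it. This limits the number of insertions.

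**Lemma 3.3.** *The algorithm makes at most $r^{2k-1}n/k$ insertions in total.*

*Proof:* Consider the potential

$$
\Phi=\sum_{S\in F}|S|+2^{-k}\sum_{\substack{T\subseteq X\\1\le|T|\le k}}\ \sum_{i=1}^{d(T)}\Bigl(\frac{i}{r^{2(k-|T|)}}\Bigr)^k .
$$

It starts at 0 and is never negative. Inserting one copy of $S$ adds $|S|$ to the first sum, and adds one term to the inner sum for each nonempty $T\subseteq S$. So $\Phi$ rises by exactly the cost of $S$ just after the insertion, which is at most $k+\frac32$ by Lemma 3.2. Likewise, deleting one copy of $S$ lowers $\Phi$ by its cost just before the deletion, which exceeds $k+2$.

Suppose that $I$ insertions have been made by the end of some round. Then $I-|F|$ deletions have been made, so

$$
0\le\Phi\le\Bigl(k+\frac32\Bigr)I-(k+2)(I-|F|)=(k+2)|F|-\frac I2 .
$$

By (1), $I\le8(k+2)r^{2k-2}n=r^{2k-1}n/k$. $\square$

**Proof of Theorem 3.1:** Case 1 never makes a mistake. A mistake in Case 2 removes more than $k$ variables from $P$, so there are at most $n/k$ of these. A mistake in Case 3 causes $d(T)\,r^{2|T|-1}\ge r^{2k-1}$ insertions, because $T$ is critical. By Lemma 3.3, there are at most $n/k$ of these as well.

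Each $\perp$ answer either removes a variable from $P$ or causes an insertion. So there are at most $n+r^{2k-1}n/k=k^{O(k)}n$ such answers. Lemma 3.1 gives the running time. $\square$

## 4 Hardness Result

The lower bound in [DZ13, Theorem 5.1] uses random queries and concentration bounds. We keep its labeling strategy, which labels $\perp$ answers True and contradicts predictions, but apply it to explicit queries.

**Theorem 4.1.** *For every integer $1\le s\le n/2$, there is a fixed sequence of $2^s\lfloor n/(2s)\rfloor$ queries on which the adversary can force any learner to make at least $\lfloor n/(2s)\rfloor$ mistakes or give at least $2^s$ $\perp$ answers. This holds with certainty, even if the learner is randomized, is computationally unbounded, and knows the queries in advance.*

Taking $s=\lceil a\lg n\rceil$ for a constant $a>0$ forces either $(1-o(1))\,n/(2a\lg n)$ mistakes or $n^a$ $\perp$ answers. So a learner that makes $o(n/\log n)$ mistakes must abstain superpolynomially often.

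*Proof:* Form $\lfloor n/(2s)\rfloor$ disjoint blocks, each consisting of $s$ disjoint pairs of variables. For each block in turn, present the $2^s$ sets that take one variable from each pair. Label them True as long as the learner answers $\perp$.

If the learner's first prediction in the block is False, or if it makes none, declare the whole block relevant. If its first prediction is True, on a query $Q$, declare relevant exactly the variables of the block outside $Q$. Then $Q$ has label False, and every other query of the block is positive.

In both cases the choice agrees with the labels already given, and we use it to label the rest of the block. Thus each block yields a mistake or $2^s$ $\perp$ answers. $\square$

## 5 Future Directions

Demaine and Zadimoghaddam asked whether $O(n/\log n)$ mistakes and polynomially many $\perp$ answers are achievable in polynomial time. We do not settle this. It would follow from replacing $k^{O(k)}$ by $2^{O(k)}$ in Theorem 3.1, but our argument needs $r$ to grow with $k$.

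## A More Related Work

Zhang and Chaudhuri [ZC16] characterize the optimal deterministic trade-off between mistakes and abstentions for a general concept class, without regard to running time.

The step from a set $T$ of high degree to the sets $S\setminus T$ also drives the sparsification lemma [IPZ01, CIP06] and a container lemma of Campos and Samotij [CS24]. Degree thresholds that are geometric in the set size, as ours are, appear in [CIP06]. Both [CS24] and Nederlof's proof of the sparsification lemma [Ned26, Section 3.2] measure progress by a weighted count of sets that favors small ones, as our multiplicities do. Those procedures can branch on whether $T$ itself is positive. A learner cannot, because a True label for a query containing $T$ need not reveal the label of $T$. Our proof uses none of these results.
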